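# Critical Threshold, List Span, and Bowing in the Nonlinear Grossberg–Pepe Network

Claude

*Autonomous unpublished manuscript*

Grossberg and Pepe analyzed serial learning in a delayed Hebbian network after deleting its recurrent feedback. Here the feedback is retained, for one presentation of a list, a positive spiking threshold, and no decay of associations. For all positive coupling constants there is a critical threshold $\Gamma_c$, given by a minimax formula. At or above it, activity stays bounded for every list; below it, every sufficiently long list makes activity diverge. The least threshold $\Gamma_L$ at which networks of every size tolerate $L$ items satisfies $ce^{-\alpha L}\le\Gamma_c-\Gamma_L\le CL^{-2}$, where $\alpha$ is the decay rate of activity. Under a nondegeneracy condition, verified for rectangular inputs in an explicit parameter range, the exponent 2 is exact and the associations follow universal cotangent and hyperbolic cotangent laws. When the total feedback is weak, the serial position curve has a single bow, within one position of the feedback-free prediction, uniformly in list length and network size. In large networks, an arbitrarily small feedback gain can reverse the predicted curve.

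**KEY WORDS:** Serial learning; spiking thresholds; overarousal; bowing; primacy vs. recency; traveling waves; finite-size scaling; neural networks.

## 1. INTRODUCTION

This paper studies serial learning in the nonlinear network of Grossberg and Pepe [1]. Building on [2], those authors asked how normal learning passes into abnormal behavior as the spiking threshold is lowered. They could not compute the associations of the nonlinear network, and proved their theorems for its *bare field*, in which signals change synapses but excite no cells. To our knowledge, no rigorous treatment with the feedback present has been published since. Grossberg's nonlinear limit theorems [3] concern spatial patterns rather than lists; see [4] for the later development of the serial theory.

Two questions therefore remain. Does the bare field describe the network when the list is long? And what does overarousal do to the network itself? The bare field cannot settle the second question, since its activity does not depend on the threshold at all.

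We show that a long list generates a traveling wave of activity and learning, which exists precisely down to a critical threshold (Theorem 1). If the total feedback is weak, then bowing, skewing, and the reversal of primacy and recency all persist, for every list length (Theorem 2). A small feedback gain alone is not enough (Proposition 1).

At a distance $\eta$ below the critical threshold, the number of items tolerated by networks of every size is $O(\eta^{-1/2})$ (Theorem 3). This needs neither weak coupling nor nondegeneracy. For nondegenerate transitions we find the exact asymptotics and the scaling form of the associations (Theorem 4). With rectangular inputs, every sufficiently rapid presentation is nondegenerate (Proposition 2).

Several ideas come from elsewhere. Minimal solutions and critical parameters are classical for monotone convex equations [5]. Inverse square root passage times near a fold are familiar from intermittency [6] and thermal runaway [7]; see also [8]. We also use Birkhoff's theorem on positive operators [9]. In the present problem the number of interacting cells grows with the list, the signal function is not smooth, and the transition is not known to be a fold in general. Theorem 3 is accordingly proved without linearization.

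## 2. THE LEARNING NETWORK

We take the transmission lag as the unit of time. As in [1], it equals the interval between items, and associations do not decay. The traces $x_k$ and associations $z_{mk}$, $m\ne k$, of $n$ cells obey

$$\dot x_k=-\alpha x_k+\beta\sum_{m\ne k}s_mz_{mk}+I_k,\tag{1}$$

$$\dot z_{mk}=\delta s_mx_k,\qquad s_m(t)=[x_m(t-1)-\Gamma]^+,\tag{2}$$

where $\alpha,\beta,\delta,\Gamma>0$. For a list of length $L\le n$, the input is $I_k(t)=J(t-k)$ if $k\le L$, and zero otherwise. Cell $k$ *fires at age* $a$ if $x_k(k+a)>\Gamma$. The bare field is obtained by setting $\beta=0$. Let

$$(Kf)(t)=\int_{-\infty}^te^{-\alpha(t-t')}f(t')\,dt',\qquad \xi=KJ,\qquad U=\max\xi .$$

The following conditions are assumed throughout.

- (a) For $t\le1$, all $x_k(t)=0$ and all $z_{mk}(t)=\epsilon>0$.
- (b) $J$ is bounded and piecewise continuous, positive on $(0,\lambda)$ with $\lambda<1$, and zero elsewhere.
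- (c) The set $\{\xi=U\}$ has measure zero.

Condition (c) holds for rectangular pulses and for strictly unimodal ones. When the limits exist, put

$$N_j=z_{j,j+1}(\infty),\qquad D_j=\sum_{k\ne j}z_{jk}(\infty),\qquad y_j=N_j/D_j .$$

The sequence $y_1,\dots,y_{L-1}$ is the serial position curve of [1].

**Definition.** The network *ignites* if every trace tends to infinity. A list of length $L$ is *tolerated* if the traces are bounded for every $n\ge L$. The least threshold at which it is tolerated is $\Gamma_L$. The *list span* is the supremum of the tolerated lengths.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or $L$.

## 3. COMPUTATION OF TRACES FROM SIGNALS

Let $s=(s_m)_{m\in\mathbb Z}$ be any family of nonnegative signals with $s_m(t)=0$ for $t<m+1$. Write $\xi_k=\xi(\cdot-k)$, and define

$$Q_k=\beta\epsilon K\sum_{m\ne k}s_m,\qquad V_kf=\beta\delta K\sum_{m\ne k}s_m\int_{-\infty}^{\,\cdot}s_mf,\qquad G_k=\sum_{p\ge0}V_k^p .$$

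Eliminating $z$ from (1) gives $x_k=\xi_k+Q_k+V_kx_k$. The response of cell $k$ is therefore

$$R_k[s]=G_k(\xi_k+Q_k).$$

Let $Q,V,G$ denote the same expressions with no signal omitted. Then $R[s]=GQ$ is the response of a silent cell without input. All these quantities are causal and increasing in $s$, and

$$R_k=R\ \text{ for }t\le k,\qquad R_k\le R+G\xi_k .\tag{3}$$

If $\int_{-\infty}^ts_m\le S$ for all $m$, then $V1\le(\delta S/\epsilon)Q$ up to time $t$. Hence

$$G1(t)\le1+(\delta S/\epsilon)R(t).\tag{4}$$

If $s\le\bar s$, then

$$R_k[\bar s]\ge R_k[s]+\beta\epsilon K\sum_{m\ne k}(\bar s_m-s_m),\tag{5}$$

and likewise for $R$. Every trace satisfies $\dot x\ge-\alpha x$.

A *profile* is an integrable function $r\ge0$ that vanishes on $(-\infty,0)$. We write $\|r\|$ for its integral. For the signals $s_m=r(\cdot-m-1)$, $m\in\mathbb Z$, set

$$P[r]=R_0[s],\qquad B[r]=R[s],\qquad \Phi(r)=\sup_{a\in\mathbb R}\,\{P[r](a)-r(a)\}.$$

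The function $B[r]$ has period 1 and equals $P[r]$ on $(-\infty,0]$. Let $\omega=e^{-2\alpha}/(1-e^{-\alpha})$. Summing a geometric series shows that, for every profile $h$,

$$\omega\|h\|\le K\sum_{m\ne0}h(\cdot-m-1)\le K\sum_mh(\cdot-m-1)\le e^{2\alpha}\omega\|h\|.\tag{6}$$

In particular, when $\beta\delta\|r\|^2$ is small,

$$P[r]=\xi+O(\beta\epsilon\|r\|+\beta\delta\|r\|^2),\qquad B[r]=O(\beta\epsilon\|r\|).\tag{7}$$

If $B[r]$ is bounded, then (3) and (4) show that $G$ and $P[r]$ are bounded. By (6), $Q_0$ and $V_0$ depend continuously on $r\in L^1$. Thus $P$ is continuous at such an $r$, from $L^1$ to the supremum norm.

We next remove $n$ from the problem. For $L\le\infty$ and $F\subset[0,\infty)$, the *list field restricted to $F$* is defined, one unit of time after another, by

$$x_k=R_k[s],\qquad b=R[s],\qquad s_m(t+1)=[x_m(t)-\Gamma]^+1_F(t-m)\quad(1\le m\le L),\tag{8}$$

with all other signals zero. We call $b$ the *background*, and take $F=[0,\infty)$ unless stated otherwise. Induction over unit intervals gives the following comparison principles.

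- The field increases with $L$ and $F$, and decreases with $\Gamma$. It is continuous in $\Gamma$ on bounded time intervals.
- Any signal family that satisfies the last equation of (8) with $\ge$ dominates $s$.
- The network dominates the field, where cells $k>L$ are compared with $b$.

For $L=\infty$, put $\hat s_m=s_{m+1}(\cdot+1)$ and $\hat x_k=x_{k+1}(\cdot+1)$. This is the field of the same list preceded by an extra item 0. Consequently

$$\hat s_m\ge s_m,\qquad\hat x_k\ge x_k.\tag{9}$$

Define the *snapshots* $r_j$ by $s_m(t)=r_j(t-m-1)$ for $j+1\le t<j+2$ and all $m$. They vanish for $j\le0$ and increase with $j$. If $b(t)\le\Gamma$, then (9) and $b\ge Q$ give

$$\int_{-\infty}^ts_m\le\int_{t-1}^t\sum_is_i\le\frac{e^\alpha\Gamma}{\beta\epsilon}.\tag{10}$$

If $b\le\Gamma$ at all times, then $r=\lim r_j$ is therefore a profile, and monotone convergence yields

$$x_k(k+a)\uparrow P[r](a),\qquad r=[P[r]-\Gamma]^+1_F,\qquad B[r]\le\Gamma.\tag{11}$$

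**Lemma 1.** (I) If $\beta\epsilon(n-1)\ge4\alpha$ and all traces are at least $2\Gamma$ on a unit interval, then the network ignites.

(II) A finite list is tolerated if and only if its background never exceeds $\Gamma$. In that case the network coincides with the list field, with $x_k=b$ for $k>L$.

*Proof.* Since $[x-\Gamma]^+\ge x/2$ for $x\ge2\Gamma$, the traces in (I) dominate the solution of $\dot v=-\alpha v+2\alpha v(t-1)$ with initial history $2\Gamma$. This solution tends to infinity.

If $b\le\Gamma$, unpresented cells are silent, so the field solves (1)–(2). The second inequality in (10) still holds, and together with $\dot x_k\ge-\alpha x_k$ it bounds the traces. If $b>\Gamma$ on some interval, then $n-L$ cells emit signals bounded below independently of $n$. For large $n$, part (I) applies. ∎

The condition in (II) is closed in $\Gamma$, holds for $\Gamma\ge U$, and fails for small $\Gamma$. Thus $\Gamma_L$ is well defined.

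## 4. CRITICAL THRESHOLD AND ASSOCIATIONAL SPAN

**Theorem 1** (*Critical Threshold*). Under conditions (a)–(c), the minimum

$$\Gamma_c=\min_r\ \sup_a\ \{P[r](a)-r(a)\}$$

is attained, and $0<\Gamma_c<U$.

(I) If $\Gamma\ge\Gamma_c$, every list is tolerated. If $\Gamma<\Gamma_c$, there is an $L_0$ such that the network ignites whenever $n\ge L\ge L_0$.

(II) If $\Gamma_c\le\Gamma<U$, there is a least profile $r_\Gamma$ with $\Phi(r_\Gamma)\le\Gamma$. The wave $u_\Gamma=P[r_\Gamma]$ satisfies $r_\Gamma=[u_\Gamma-\Gamma]^+$, and $x_k(k+a)\uparrow u_\Gamma(a)$ in the infinite list.

(III) If $\Gamma_c<\Gamma<U$, there is an integer $W\ge1$, independent of $n$ and $L$, such that no cell fires after age $W$. The interference $D_j-N_j$ increases strictly from position $j$ to $j+1$ whenever $j\le L-W-1$.

That is, at any feedback strength, the greatest interference above the critical threshold occurs within a bounded distance of the end of the list.

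*Proof of (I) and (II).* If $\Phi(r)\le\Gamma$, comparison gives $s_m\le r(\cdot-m-1)$ and $b\le B[r]\le\Gamma$ for every list. Conversely, if the infinite list has $b\le\Gamma$, then (11) supplies such a profile, and comparison shows that it is the least one. This condition on $b$ is closed in $\Gamma>0$.

If $\Phi(r)\le U/2$, then $r\ge[\xi-U/2]^+$, and so $\Phi(r)\ge\beta\epsilon\omega\|r\|\ge c$. The infimum is therefore positive, and it is attained. For $r=\theta1_{\{\xi>U-\theta\}}$, condition (c) and (7) give $\Phi(r)\le U-\theta+o(\theta)$. Hence $\Gamma_c<U$.

If $\Gamma<\Gamma_c$, the background of the infinite list exceeds $\Gamma$ on some fixed interval. For large $L$, arbitrarily many cells are still unpresented then, and all of them fire. Lemma 1(I) applies. ∎

Write $r_c,u_c$ for the profile and wave at $\Gamma_c$, and let $B_c=\max B[r_c]\le\Gamma_c$. Part (III) requires two lemmas.

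**Lemma 2.** The set $\{u_c>\Gamma_c\}$ has measure at most $w=1/(\beta\epsilon\omega)$.

*Proof.* Otherwise $|\{r_c>\theta\}|\ge w$ for some $\theta>0$. Let $r=[r_c-\theta]^+$. By (5) and (6), $P[r]\le u_c-\theta\le\Gamma_c+r$. This contradicts the minimality of $r_c$. ∎

**Lemma 3.** Let $F$ have finite measure. There are $\mu\in(0,\alpha/2]$ and $C$, independent of $\Gamma\le U$ and $T$, with the following property. If the infinite list field restricted to $F$ has $b\le\Gamma$ up to time $T$, then for $t\le T$ and $k\in\mathbb Z$,

$$G(e^{-\mu\,\cdot})(t)\le Ce^{-\mu t},\qquad x_k(t)\le b(t)+Ce^{-\mu(t-k)},\qquad s_k(t+1)\le Ce^{-\mu(t-k)}.$$

*Proof.* By (4) and (10), $h=G1$ satisfies $1\le h\le C_0$ up to time $T$. Put $C_1=2C_0Ue^\alpha$ and $V^\mu f=e^{\mu\,\cdot}V(e^{-\mu\,\cdot}f)$.

Suppose inductively that $s_m(t)\le C_1e^{-\mu(t-m-1)}$ for all $m$ up to a time $t_1\le T$. Using (10), and integrating with respect to age, we find for $t\le t_1$ that

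$$(V^\mu-V)1(t)\le CC_1\int_F\sum_{i\ge0}e^{-\alpha i}\big(e^{\mu(i+1)}-e^{-\mu a}\big)\,da .$$

Since $|F|<\infty$, the right side tends to zero with $\mu$. Fix $\mu$ so that it is at most $1/(2C_0)$. Since $Vh=h-1$, we get $V^\mu h\le h-\tfrac12$, and so $\sum_p(V^\mu)^p1\le2C_0$. This is the first assertion up to time $t_1$.

Now $\xi(a)\le Ue^\alpha e^{-\mu a}$, so (3) gives the second assertion with constant $C_1$. Since $b\le\Gamma$, the signal bound extends to time $t_1+1$. ∎

*Proof of (III).* At $\Gamma_c$, restriction to $F=\{u_c>\Gamma_c\}$ does not change the field. Lemmas 2 and 3 therefore give

$$u_c(a)\le B_c+Ce^{-\mu a}.\tag{12}$$

Since $u_\Gamma\le u_c$, the last firing age $T_\Gamma=\sup\{a:r_\Gamma(a)>0\}$ is finite for $\Gamma>\Gamma_c$. Take $W\ge T_\Gamma$.

Suppose that $j\le L-2$ and $j+1+T_\Gamma\le L$. Rows $j$ and $j+1$ of $z$ are then complete by times $L$ and $L+1$, respectively, so they can be computed in the infinite list. Pair $\hat x_k$ with $x_k$ for $1\le k<n$, and use (9). Pair the remaining trace $\hat x_0$ with $x_n$, which equals $b$ up to time $L$. Since $\hat x_0\ge R_0[s]=b+G\xi$, we obtain

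$$N_{j+1}\ge N_j,\qquad (D_{j+1}-N_{j+1})-(D_j-N_j)\ge\delta\int s_j\,G\xi>0.\tag{13}$$

∎

## 5. BOWING

In the bare field, $z_{jk}(\infty)=\epsilon+\delta f(k-j)$ for $j,k\le L$, where

$$f(d)=\int[\xi(a)-\Gamma]^+\xi(a+1-d)\,da .$$

A superscript 0 will denote bare quantities. Thus $N^0=\epsilon+\delta f(1)$ is independent of position, and

$$D^0_{j+1}-D^0_j=\delta q_j,\qquad q_j=f(-j)-f(L-j).$$

The exponential decay of $\xi$ after age 1 shows that $f(-j)$ decreases strictly, and that $f(d)\le e^{-\alpha}f(d-1)$ for $d\ge3$. Hence $q_j$ decreases strictly.

Let $M$ be the first $j$ with $y_{j+1}\ge y_j$, or $L-1$ if there is none. Define $M^0$ in the same way for the bare field.

**Theorem 2** (*Bowing with Feedback*). Fix $\alpha$, $J$, and $\Gamma\in(0,U)$. There are constants $\zeta_0,C,W$, depending only on these data, such that whenever

$$n\ge L\ge3,\qquad \zeta=\beta(n\epsilon+\delta)\le\zeta_0,$$

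all firing eventually stops, and

$$y_1>\dots>y_M\le y_{M+1}<\dots<y_{L-1},\qquad |M-M^0|\le1,\qquad M\ge L-W.$$

Either monotone branch may be trivial. Moreover,

$$|N^0/y_j-D_j^0|\le C\delta\zeta\qquad(1\le j<L).\tag{14}$$

The first assertion does not follow from (14), because in the middle of a long list $q_j$ is exponentially smaller than $\zeta$.

*Proof.* Put $\zeta'=\beta(\epsilon+\delta)$. Choose an integer $W\ge2$ with $\xi\le\Gamma/2$ on $[W,\infty)$. By (7), the profile $(U+1)1_{[0,W]}$ has $\Phi<\Gamma$ when $\zeta$ is small. Hence $\Gamma>\Gamma_c$, $T_\Gamma\le W$, and

$$b\le C\beta\epsilon,\qquad x_k=\xi_k+O(\zeta')\quad(k\le L),\qquad \sum_{k\le n}x_k=\sum_{k\le L}\xi_k+O(\zeta).$$

The last estimate follows by summing (3). Consequently $N_j=N^0+O(\delta\zeta')$ and $D_j=D_j^0+O(\delta\zeta)$. Since $N_j\ge c(\epsilon+\delta)$ and $D_j\le C(n\epsilon+\delta)$, this proves (14).

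*Step 1: if $j\le L-2$ and $L-j\ge T_\Gamma+1$, then $y_{j+1}<y_j$.* We work in the infinite list, and measure every increment against $g=G\xi$.

We have $g\ge\xi$ and $\dot g\ge-\alpha g$. Since signals last at most $W$ units, also $\dot g\le Cg$ for $t\ge1$. For any $h\ge0$ that vanishes before time 1,

$$GKh(t)\le g(t)\int_1^th/g .\tag{15}$$

Indeed, the integral is nondecreasing in $t$, so differentiation shows that the right side $v$ satisfies $v\ge Kh+Vv$.

Let $\Delta=\sum_m(\hat s_m-s_m)$ and $d_k=\hat x_k-x_k$ for $k\ge1$. Subtracting the two integral equations gives $d_k\le GKh_k$, where

$$h_k(t)=C\big(\beta\epsilon+\zeta'1_{\{t>k\}}\big)\sup_{[t-W,t]}\Delta .$$

Here we used that $\hat x_k\le C\beta\epsilon$ before time $k$.

Suppose inductively that $\Delta\le\hat s_0+A\zeta'g$ up to a time $t_1\le n+W+1$. Since $\hat s_0$ is bounded and supported in $[1,W+1]$,

$$\sup_{[t-W,t]}\Delta\le C\big(1_{[1,2W+1]}(t)+A\zeta'\big)g(t).$$

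For $t\le\min(t_1,k+W+1)$, inequality (15) then yields

$$d_k(t)\le C\{\zeta'+A\zeta'(\beta\epsilon t+\zeta')\}g(t)\le C_2\zeta'(1+A\zeta)g(t).$$

Also $\Delta(t+1)-\hat s_0(t+1)\le\sum_{0\le t-k\le W}d_k(t)$. The induction therefore continues if $A=2(W+1)e^\alpha C_2$ and $\zeta\le1/A$.

It follows that $N_{j+1}-N_j\le C\delta\zeta'g(j+1)$. Together with (13), this gives

$$\frac{N_{j+1}-N_j}{N_j}\le C\beta\delta\,g(j+1),\qquad \frac{D_{j+1}-D_j}{D_j}\ge\frac{c\,\delta\,g(j+1)}{n\epsilon+\delta}.$$

The first bound is smaller than the second when $\zeta$ is small. Thus $y_{j+1}<y_j$.

*Step 2: if $3\le L-j<T_\Gamma+1$, then $q_{j+1}\le q_j-c$.* Put $d=L-j$. Since $\xi(T_\Gamma)\ge\Gamma-C\zeta$, we have $\xi\ge e^{\alpha/2}(\Gamma-C\zeta)\ge\Gamma+c$ on $[d-2,d-\tfrac32]$. Hence $f(d-1)\ge c$, and $q_j-q_{j+1}\ge(1-e^{-\alpha})f(d-1)\ge c$.

*Step 3.* Suppose that $M\le L-2$. Step 1 gives $L-M<T_\Gamma+1$, so $M\ge L-W$. By (14), $q_M\le C\zeta$. Step 2 now gives $q_j\le-c/2$ for all $j>M$, and (14) gives $y_{j+1}>y_j$ for these $j$. In particular $M^0\le M+1$.

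Conversely, if $M^0\le L-2$, then $q_{M^0}\le0$. This forces $f(L-M^0)>0$, and so $L-M^0<T_\Gamma+1$. Step 2 and (14) then give $M\le M^0+1$. The remaining cases are trivial. ∎

**Corollary 1** (*Primacy vs. Recency*). Let $\zeta$ be sufficiently small, depending only on $\alpha,J,\Gamma$. Then for all $n\ge L\ge3$, we have $y_1<y_{L-1}$ if $\Gamma$ is below a constant depending only on $\alpha,J$, and $y_1>y_{L-1}$ if $\xi(1)<\Gamma<U$.

*Proof.* By (14), it suffices to bound $\sum_{j\le L-2}q_j$ away from zero with the correct sign. At $\Gamma=0$ we have $f(-d)=f(d+2)$, so the sum equals $f(L)-f(2)\le f(3)-f(2)<0$. The sequence $f$ is continuous at $\Gamma=0$ in $\ell^1$. For $\Gamma>\xi(1)$, the sum is at least $f(-1)>0$. ∎

The factor $n$ in $\zeta$ cannot be omitted.

**Proposition 1** (*Reversal of the Bare Curve*). Let $\xi(1)<\Gamma<U$ and $L\ge3$, and fix $\beta,\epsilon$ with $\beta\epsilon$ sufficiently small. If $\delta$ is small enough and $n$ is then large enough, $y_j$ increases strictly in $j$, whereas $y_j^0$ decreases strictly.

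*Proof.* Here $q_j=f(-j)>0$, which gives the second claim. By (7) and comparison, the list is tolerated and all firing occurs at ages in $[0,1]$. Thus

$$\lim_{n\to\infty}ny_j=\frac{\epsilon+\delta\int s_jx_{j+1}}{\epsilon+\delta\int s_jb}=1+\frac\delta\epsilon\Big(\int s_j(x_{j+1}-b)\Big|_{\delta=0}+o(1)\Big)$$

as $\delta\to0$. At $\delta=0$, we have $x_{j+1}-b=\xi_{j+1}$ on the support of $s_j$. The last integral is therefore $\int[x_j(j+a)-\Gamma]^+\xi(a)\,da$. By (5) and (9), it increases strictly with $j$. ∎

## 6. OVERAROUSAL AND LIST SPAN

As in [1], we represent overarousal by a low threshold. Below $\Gamma_c$ the list span is finite, and we now determine how quickly it shrinks.

**Theorem 3** (*Universal Bounds*). Under conditions (a)–(c), for all positive $\alpha,\beta,\delta,\epsilon$ there are $c,C>0$ such that

$$ce^{-\alpha L}\le\Gamma_c-\Gamma_L\le CL^{-2}\qquad(L\ge1).$$

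That is, for small $\eta$, the list span at threshold $\Gamma_c-\eta$ lies between constant multiples of $\log(1/\eta)$ and $\eta^{-1/2}$.

**Definition.** The transition is *regular* if $B_c<\Gamma_c$, and if $u_c$ has a nonzero derivative wherever $u_c=\Gamma_c$.

Let $z_d^*=\epsilon+\delta\int r_c(a)u_c(a+1-d)\,da$ be the association at distance $d$ in the critical wave.

**Theorem 4** (*Scaling Law*). Suppose that the transition is regular. There are a constant $\kappa>0$, an integer $W$, and constants $A_d>0$ for $d\ne0$, with the following properties. Put

$$\ell=(\kappa|\Gamma-\Gamma_c|)^{-1/2}.$$

(I) Fix $\varsigma>0$, and let $\Gamma<\Gamma_c$ be sufficiently close to $\Gamma_c$. Lists with $L\le(\pi-\varsigma)\ell$ are tolerated. Lists with $L\ge(\pi+\varsigma)\ell$ ignite every network with $n\ge L$. In particular,

$$\Gamma_c-\Gamma_L\sim\frac{\pi^2}{\kappa L^2}.$$

(II) Fix $d\ne0$. Let $\Gamma\to\Gamma_c$ and $j/\ell\to v\in(0,\infty)$, with $n\ge L\ge j+W+|d|+2$. Then

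$$\ell\,[z_d^*-z_{j,j+d}(\infty)]\to\begin{cases}A_d\coth v,&\Gamma\downarrow\Gamma_c,\\ A_d\cot v,&\Gamma\uparrow\Gamma_c\text{ and }\limsup L/\ell<\pi.\end{cases}$$

At $\Gamma=\Gamma_c$, with the same condition on $n$ and $L$, we have $j[z_d^*-z_{j,j+d}(\infty)]\to A_d$ as $j\to\infty$.

Since $\coth v-1\sim2e^{-2v}$, the scaling curve just above $\Gamma_c$ forgets the beginning of the list over $\ell/2$ items. At the same distance below $\Gamma_c$, the list span is asymptotically $2\pi$ times this length. The ratio is the same for every regular transition.

Theorem 4 and Proposition 2 below show that the exponent 2 in Theorem 3 cannot be improved. We do not determine the exact order of $\Gamma_c-\Gamma_L$ for transitions that are not regular.

## 7. PROOFS OF THE OVERAROUSAL THEOREMS

Let

$$F_*=\{a\ge0:u_c(a)>\tfrac12(\Gamma_c+B_c)\}.$$

If $B_c=\Gamma_c$, this set has finite measure by Lemma 2. Otherwise it is bounded, by (12). Let $\Phi_*(r)$ be the supremum of $P[r]-r$ over $F_*\cup(-\infty,0)$.

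**Lemma 4.** Every profile satisfies $\Phi_*(r)\ge\Gamma_c$. Moreover, if $r\le r'$ and $P[r']$ is bounded, then

$$P\Big[\frac{r+r'}2\Big]\le\frac{P[r]+P[r']}2-\frac{\beta^2\epsilon\delta\omega^2}{8}\,\|r\|\,\|r'-r\|^2.\tag{16}$$

*Proof.* Put $h=r'-r$. The function $P[r+\theta h]$ is a power series in $\theta$ with nonnegative coefficients, and so is convex on $[0,1]$. Apply (6) to $r$ and to $h(a)\int_0^ah$. This shows that the term $V_0Q_0$ contributes at least $(\beta\epsilon\omega\|r\|)(\beta\delta\omega\|h\|^2/2)$ to the coefficient of $\theta^2$, which proves (16).

Now suppose that $\Phi_*(r)<\Gamma_c$. The critical field fires only at ages in $F_*$, so comparison gives $r_c\le r$. Hence $B_c\le\sup B[r]<\Gamma_c$, and $P[r]$ is bounded. For $r^\theta=(1-\theta)r_c+\theta r$, convexity gives

$$P[r^\theta]-r^\theta\le\begin{cases}(1-\theta)\Gamma_c+\theta\Phi_*(r)&\text{on }F_*\cup(-\infty,0),\\ \tfrac12(\Gamma_c+B_c)+C\theta&\text{elsewhere.}\end{cases}$$

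Thus $\Phi(r^\theta)<\Gamma_c$ for small $\theta$, contrary to Theorem 1. ∎

### Proof of Theorem 3

For the lower bound, let $\bar s_m=r_c(\cdot-m-1)$ for $1\le m\le L$, and zero otherwise. Every interval $[t-L-3,t-2]$ contains an index outside $\{1,\dots,L\}$. By (5), therefore,

$$R_k[\bar s]\le u_c(\cdot-k)-ce^{-\alpha L}\quad(1\le k\le L),\qquad R[\bar s]\le\Gamma_c-ce^{-\alpha L}.$$

Comparison and Lemma 1 show that the list is tolerated at $\Gamma_c-ce^{-\alpha L}$.

For the upper bound, let $L\ge3$ and $\Gamma=\Gamma_L=\Gamma_c-\eta$. Consider the infinite list field restricted to $F_*$. It has $b\le\Gamma$ up to time $L$, so Lemma 3 applies. For $j\le L-2$, put

$$\sigma_j=\|r_j\|,\qquad E_j=\sum_{i\ge0}e^{-\mu i}(\sigma_j-\sigma_{j-i}).$$

For $j\ge1$ we have $0<\int_0^1[\xi-\Gamma_c]^+\le\sigma_j\le C$, by (10). Since $\sigma_0=0$, it follows that $ce^{-\mu j}\le E_j\le C$.

*Step 1: each snapshot is almost a wave.* We show that if $E_j$ is below a fixed constant, then

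$$\Phi_*(r_j)\le\Gamma+CE_j.\tag{17}$$

Let $\bar s_m=r_j(\cdot-m-1)$, and let bars denote the corresponding operators. Before time $j+2$ we have $\bar s\ge s$. The function $\Delta=\sum_m(\bar s_m-s_m)$ has integral $\sigma_j-\sigma_i$ over $[i+1,i+2]$ for $i\le j$.

Lemma 3 gives $r_j(a)\le Ce^{-\mu a}$. Therefore

$$\sum_m\Big\{(\bar s_m-s_m)(t)\int^ts_m+\bar s_m(t)\int^t(\bar s_m-s_m)\Big\}\le C\Delta(t)+C\int^te^{-\mu(t-t')}\Delta(t')\,dt'.$$

Applying $K$, we find

$$(\bar Q-Q)(t)+(\bar V-V)1(t)\le CE_je^{-\mu(t-j)}\qquad(t\le j+1).$$

The same bound holds when one signal is omitted.

Suppose that $h\ge0$ is bounded and $h\le\bar Q+\bar Vh$. Then $h-b\le V(h-b)+(\bar Q-Q)+(\bar V-V)h$. Iterating this inequality and using Lemma 3 gives

$$h\le b+C(1+\sup h)E_j\quad\text{on }[j,j+1].$$

Take for $h$ a partial sum of the series for $B[r_j]$. It has period 1, so $\sup h\le2U+1$ when $CE_j\le\frac12$. Hence $B[r_j]\le C$, and $P[r_j]\le C$ by (3) and (4). The same subtraction now gives, for every $k\in\mathbb Z$,

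$$R_k[\bar s]\le x_k+CE_j\quad\text{on }[j,j+1].$$

Given $a$, choose $k$ so that $t=k+a\in[j,j+1)$. Then $P[r_j](a)=R_k[\bar s](t)$, and there are three cases.

- If $a<0$, then $x_k(t)=b(t)\le\Gamma$.
- If $a\in F_*$ and $k\ge1$, then $x_k(t)\le\Gamma+r_j(a)$.
- If $k\le0$, then $x_k(t)\le\Gamma+Ce^{-\mu j}\le\Gamma+CE_j$, by Lemma 3.

This proves (17).

*Step 2: averaging two snapshots.* Apply Lemma 4 to $(r_i+r_j)/2$, and use (17). We obtain

$$\eta+(\sigma_j-\sigma_i)^2\le C(E_i+E_j)\qquad(1\le i,j\le L-2).\tag{18}$$

If $E_i$ or $E_j$ is too large for Step 1, then (18) still holds, since its left side is bounded.

*Step 3: counting items.* Let $\bar\sigma_j=(1-e^{-\mu})\sum_{i\ge0}e^{-\mu i}\sigma_{j-i}$. Direct computation gives

$$\sigma_j-\bar\sigma_j=(1-e^{-\mu})E_j,\qquad \bar\sigma_j-\bar\sigma_{j-1}=e^\mu(1-e^{-\mu})^2E_j .$$

Choose $i\in\{1,\dots,L-2\}$ to minimize $E_i$. For $v\in[\bar\sigma_{j-1},\bar\sigma_j]$ we have $|v-\bar\sigma_i|\le|\sigma_j-\sigma_i|+CE_j$. Since $E_j^2\le CE_j$, inequality (18) implies

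$$\eta+(v-\bar\sigma_i)^2\le C(\bar\sigma_j-\bar\sigma_{j-1}).$$

Thus each of these $L-2$ nonoverlapping intervals contributes at least $1/C$ to

$$\int_{-\infty}^\infty\frac{dv}{\eta+(v-\bar\sigma_i)^2}=\frac\pi{\sqrt\eta}.$$

Hence $L-2\le C\eta^{-1/2}$. ∎

### Proof of Theorem 4

*Step 1: the return map.* Choose an integer $W$ with $F_*\subset[0,W]$, and an integer $H\ge W+2$. We use the infinite list field restricted to $[0,W]$.

By regularity there are finitely many *crossing ages*, where $u_c=\Gamma_c$. Also,

$$|\{|u_c-\Gamma_c|\le\theta\}|\le C\theta\quad\text{for small }\theta.\tag{19}$$

Choose $\vartheta\in(0,1)$ different modulo 1 from all crossing ages, and set $t_j=j+\vartheta$. For $j>H$, let

$$X_j\in\mathcal B=C([-H,0];\mathbb R^{H+2})$$

consist of the traces of cells $j-H,\dots,j+1$ on $[t_j-H,t_j]$. Its last component is the background. We write $X\ll X'$ for strict inequality in every component and at every point.

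The state $X_j$ determines all signals active during $[t_j,t_{j+1}]$, and the associations through which they act on these cells. The new last component is obtained by continuing the background. Hence

$$X_{j+1}=\Psi(X_j,[X_j-\Gamma]^+).$$

The Volterra series represents $\Psi:\mathcal B\times L^1\to\mathcal B$ as an everywhere convergent sum of positive multilinear maps. In particular, the return map preserves order on nonnegative states.

At $\Gamma_c$, the orbit increases uniformly to the fixed point $X_c$ given by $u_c$, by Dini's theorem. By (5), $X_j\ll X_c$. For $Y_j=X_j-X_c$ and $\eta=\Gamma_c-\Gamma$, write

$$Y_{j+1}=\mathcal LY_j+\eta p+\mathcal N(Y_j,\eta).$$

Here $\mathcal LY=D_1\Psi\,Y+D_2\Psi(\chi Y)$ and $p=D_2\Psi\,\chi$, where $\chi=1_{\{X_c>\Gamma_c\}}$. The only nonsmooth contribution to $\mathcal N$ comes from $\varrho(Y+\eta)$, where

$$\varrho(Z)=[X_c-\Gamma_c+Z]^+-[X_c-\Gamma_c]^+-\chi Z .$$

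By (19), $\|\varrho(Z)-\varrho(Z')\|_{L^1}\le C(\|Z\|_\infty+\|Z'\|_\infty)\|Z-Z'\|_\infty$. Thus $\mathcal N$ vanishes at the origin and has Lipschitz constant $O(\theta)$ on the ball of radius $\theta$. It is also nonnegative and increasing on nonnegative arguments, because $\varrho$ has these properties and the terms of $\Psi$ are positive.

*Step 2: a spectral gap.* Start the linearized equations at $t_0$ from $Y\ge0$. Let $\nu=2H+1$, and let $\Lambda(Y)$ be the resulting variation of the background at $t_\nu$.

This variation decays at rate at most $\alpha$, and every signal variation feeds into it with weight at least $\beta\epsilon$. Hence its supremum over $[t_0,t_\nu]$, and the integral of all signal variations there, are at most $C\Lambda(Y)$.

The cells in the state at step $\nu$ agree with the background until $t_0+H$. After that time, their equations involve no signal or trace values earlier than $t_0$. Gronwall's inequality gives $\mathcal L^\nu Y\le C\Lambda(Y)$. The cells in the state at step $2\nu$ agree with the background at $t_\nu$. Therefore

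$$c\Lambda(Y)\le\mathcal L^{2\nu}Y\le C\Lambda(Y)\qquad(Y\ge0).\tag{20}$$

Birkhoff's theorem [9] implies that a positive operator mapping the strictly positive continuous functions into a set of finite projective diameter has a strictly positive eigenvector, unique up to scale. Apply it to $\mathcal L^{2\nu}$. By uniqueness, the eigenvector $\varphi\gg0$ satisfies $\mathcal L\varphi=\rho\varphi$ for some $\rho>0$.

After conjugation by $\varphi$, the operator $\rho^{-2\nu}\mathcal L^{2\nu}$ fixes constants and, by (20), strictly contracts oscillation. Consequently

$$\rho^{-j}\mathcal L^j\to\varphi\,\psi(\cdot)$$

geometrically in operator norm, where $\psi(\varphi)=1$ and $\psi\ge c\Lambda$ on nonnegative functions. In particular, $\psi(Y)>0$ if $Y\ge0$ has a positive final background value. Thus $\kappa_1=\psi(p)>0$.

After $H$ steps, the initial history enters only through integrals and its final values. Hence

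$$|\psi(Y)|\le C(\|Y\|_{L^1}+|Y(0)|).\tag{21}$$

*Step 3: $\rho=1$.* Suppose that $\rho>1$. For small $\theta$, the critical return map sends $X_c-\theta\varphi$ below itself, and $X_{H+1}\le X_c-\theta\varphi$. This contradicts $X_j\to X_c$.

Suppose that $\rho<1$. For small $\theta$ and then small $\eta>0$, the return map sends $X_c+\theta\varphi$ below itself. This state bounds the orbit, and the background stays below $\Gamma$. Then (11) gives a profile with $\Phi_*\le\Gamma_c-\eta$, contrary to Lemma 4.

*Step 4: the quadratic term.* As $y\to0$ from either side, $y^{-2}\varrho(y\varphi)$ converges weakly to point masses $\varphi^2/(2|\dot u_c|)$ at the crossings.

The kernel of $D_2\Psi$ is bounded. At a crossing, it is continuous in the signal time unless that time is the start of the step or the observation time. By the choice of $\vartheta$, therefore, $y^{-2}\mathcal N(y\varphi,0)$ converges boundedly at the final time and at all but finitely many other times. The limit is nonnegative, and its final background value is positive. By (21),

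$$\psi\mathcal N(y\varphi,0)=(\kappa_2+o(1))y^2,\qquad\kappa_2>0.$$

We take $\kappa=\kappa_1\kappa_2$.

*Step 5: reduction to one variable.* Write $Y=y\varphi+Z$ with $\psi(Z)=0$. Choose an equivalent norm on $\ker\psi$ in which $\mathcal L$ has norm $q<1$. With primes denoting the next iterate,

$$\|Z'\|\le q\|Z\|+C(|\eta|+\|Y\|_\infty^2),\qquad |y'-y|\le C(|\eta|+\|Y\|_\infty^2).$$

Fix $A$ large and then $\theta$ small. These inequalities show that the condition $\|Z\|\le A(y^2+|\eta|)$ is preserved as long as $|y|\le\theta$ and $|\eta|\le\theta^2$. Under this condition, Steps 1 and 4 give, as $(y,\eta)\to0$,

$$y'-y=\kappa_1\eta+\kappa_2y^2+o(y^2+|\eta|).\tag{22}$$

Consider an orbit starting at a fixed point $-\theta'\varphi$, with $0<\theta'\le\theta$. If $\eta=0$, then (22) gives $1/y'-1/y\to-\kappa_2$, so $jy_j\to-1/\kappa_2$.

If $\eta\ne0$, put $\tilde y=\kappa_2\ell y$. For large $R$, each region where $|\tilde y|\ge R$ and $|y|\le\theta$ is crossed in $O(\ell/R)$ steps, because $y'-y\ge\kappa_2y^2/2$ there. On $|\tilde y|\le R$, equation (22) is a consistent Euler scheme, with step $1/\ell$, for

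$$d\tilde y/dv=\operatorname{sign}\eta+\tilde y^2 .$$

Letting $\eta\to0$ and then $R\to\infty$, we obtain, for $j/\ell\to v$,

$$\kappa_2\ell\,Y_j\to\begin{cases}-\varphi\coth v,&\eta\uparrow0,\\-\varphi\cot v,&\eta\downarrow0,\ v<\pi.\end{cases}\tag{23}$$

For $\eta>0$, the orbit also reaches $Y\ge\theta\varphi/4$ after $(\pi+o(1))\ell$ steps.

The actual orbit at $\eta=0$ satisfies $-\theta\varphi\ll Y_{j_0}\ll-\theta'\varphi$ for some $j_0$ and $\theta'$. By continuity this remains true for small $\eta$. The actual orbit therefore lies between two orbits of the kind just treated, and it has the same asymptotics.

*Step 6: return to the network.* Let $\eta>0$. Once $Y_j\ge\theta\varphi/4$, this inequality persists, and $\psi(Y_j)$ grows by at least $\psi\mathcal N(\theta\varphi/4,0)>0$ per step. Some trace then exceeds any prescribed constant within a bounded number of further steps.

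If $L\ge(\pi+\varsigma)\ell$, the network dominates the restricted field up to this time. One sufficiently large trace raises all traces above $2\Gamma$ on a unit interval, because every $z_{mk}\ge\epsilon$. Since $n\ge L$ is large, Lemma 1 gives ignition.

Suppose instead that $L\le(\pi-\varsigma)\ell$. By (9) and (23), all signals of the restricted finite list are bounded by the translates of a profile $r_c+o(1)1_{[0,W]}$. By continuity of $P$, the background, and the traces at all ages outside $[0,W]$, are at most

$$\tfrac12(\Gamma_c+B_c)+o(1)<\Gamma .$$

The restriction therefore has no effect, and the list is tolerated. This proves (I), which also shows that $\kappa$ does not depend on $H$. For $\eta\le0$ the restriction has no effect either, by comparison with $u_c$.

Finally, take $H\ge W+2+|d|$. Then

$$z_{j,j+d}(\infty)=\epsilon+\delta\int_0^W[x_j(j+a)-\Gamma]^+x_{j+d}(j+1+a)\,da$$

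is a function of $Y=Y_{j+W+1}$ and $\eta$. For $d\ge W+2$, the second factor is the background. By (19), this function equals $z_d^*+\Theta_d(Y)+O(|\eta|+\|Y\|_\infty^2)$, where $\Theta_d$ is a bounded linear functional with $\Theta_d(\varphi)>0$. Step 5 now gives (II), with $A_d=\Theta_d(\varphi)/\kappa_2$. ∎

## 8. PARAMETRIC STUDIES

We end with a test for regularity that involves only the parameters of the network.

**Proposition 2.** Let $J$ be rectangular, and put

$$w=\frac{e^{2\alpha}(1-e^{-\alpha})}{\beta\epsilon},\qquad h=e^{\alpha w}.$$

The transition is regular if

$$(w+2)(h-1)\,\beta\,[\epsilon+\delta wU^2h(h-1)]<\alpha.\tag{24}$$

*Proof.* Lemma 2 and $\dot u_c\ge-\alpha u_c$ imply $u_c\le h\Gamma_c$. In the critical list field, therefore, every signal is at most $(h-1)\Gamma_c$, and every association is at most the bracket in (24).

Suppose that all firing up to time $t$ has occurred at ages at most $w+1$. Then, up to time $t+1$, at most $w+2$ signals are active at once. By (24), the feedback term in (1) is at most $q\alpha\Gamma_c$, for a fixed $q<1$. Hence $b\le q\Gamma_c$, and after age $\lambda$ a trace can cross the threshold only downward. A cell firing at age $a>\lambda$ has thus fired throughout $[\lambda,a]$, and Lemma 2 gives $a\le\lambda+w$. This completes an induction on time.

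The feedback bound passes to the wave, so $B_c\le q\Gamma_c$. At a crossing after age $\lambda$, we have $\dot u_c\le-(1-q)\alpha\Gamma_c$. At a crossing in $(0,\lambda)$, we have $\dot u_c\ge J-\alpha U>0$. There is no crossing at age $\lambda$, because $u_c(\lambda)\ge U>\Gamma_c$. ∎

*A numerical case.* Inequality (24) holds if $\alpha=\beta\epsilon=0.1$ and $\beta\delta U^2\le0.9$.

*Rapid presentation.* Keep the physical rates fixed, and let the common lag and presentation interval $\tau$ tend to zero, with $U$ bounded. In our units, $\alpha$, $\beta$, and $\delta$ are then proportional to $\tau$, while $w$ has a finite limit. The left side of (24) is $O(\tau^2)$ and the right side is of order $\tau$. Thus, for rectangular inputs, Theorem 4 applies to every choice of physical rates once $\tau$ is small enough.

*The role of learning.* By (6), $V1\ge\beta\delta\omega\|r\|^2/2$, so $B[r]$ is infinite if this number is at least 1. Since $r_c\ge[\xi-\Gamma_c]^+$, it follows that

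$$\int[\xi-\Gamma_c]^+<\Big(\frac2{\beta\delta\omega}\Big)^{1/2}.$$

Hence $\Gamma_c\to U$ as $\beta\delta\to\infty$, uniformly in $\epsilon$. However weak the initial synapses are, sufficiently fast learning makes long lists ignite the network at any fixed threshold below $U$.
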